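\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\bf\Large Exact criteria for the exponential stability of classes of non-autonomous Cohen-Grossberg systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
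\end{center}

\begin{abstract}
We study Cohen-Grossberg systems with exponentially fading memory whose amplification functions are bounded, bounded away from zero, and continuously differentiable in time. We fix the amplification functions, lower bounds for the slopes of the self-signal functions, and a Lipschitz majorant of the interactions, given either by phase space norms or by prescribed delays. When these data and the time derivatives of the amplifications are bounded, we obtain necessary and sufficient conditions for all the systems that share them to be globally exponentially stable. The criterion of Elmwafy, Oliveira, and Silva corresponds to a constant test function in one of these conditions. Periodic systems that satisfy either condition have a unique periodic solution. For time-independent amplifications with range between $\un a$ and $\ov a$, and bounded delays with $\tau'\le\mu<1$, we derive explicit M-matrix tests. As the oscillation of the delays tends to zero, the optimal dominance factor is $1-\mu+\mu\un a/\ov a$, in place of the usual $\un a/\ov a$ or $1-\mu$.
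\end{abstract}

\noindent{\it\textbf{Mathematics Subject Classification 2020}}: 34K20, 34K13, 34K25, 92B20.

\section{Introduction}

A neural network that processes a signal is expected to forget its initial state, in spite of transmission delays and of inputs that change in time. Global exponential stability is therefore a central question for the model of Cohen and Grossberg \cite{CG} and for its delayed versions. Many of these versions have the form
\begin{equation}\label{sys}
x_i'(t)=a_i(t,x_i(t))\big[-b_i(t,x_i(t))+f_i(t,x_t)\big],\qquad t\ge0,\ i=1,\dots,n,
\end{equation}
where $a_i$ is the amplification of the $i$th neuron, $b_i$ is its self-signal, and $f_i$ collects the interactions and the input.

Suppose that $0<\un a_i\le a_i\le\ov a_i$, that $\partial_ta_i\ge D_i(t)a_i^2$, that $b_i(t,\cdot)$ has slope at least $\beta_i(t)$, and that $f_i(t,\cdot)$ has Lipschitz constant $\mathcal L_i(t)$ for the norm $\sup_{s\le0}\e^{\epsilon s}|\phi(s)|$, with $D_i$ and $\mathcal L_i$ continuous. Elmwafy, Oliveira, and Silva \cite[Theorem 3.1]{EOS} proved that \eqref{sys} is globally exponentially stable if
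\begin{equation}\label{old}
\un a_i\big(\beta_i(t)+D_i(t)\big)-\ov a_i\mathcal L_i(t)>\epsilon,\qquad t\ge0,\ i=1,\dots,n.
\end{equation}
Similar pointwise conditions appear in \cite{O}, in the later work \cite{EOS2} on attractivity with unbounded discrete delays, and in \cite{F} for linear systems. For Halanay-type inequalities, pointwise dominance has been relaxed by means of generalized characteristic equations \cite{GH} and of integral conditions \cite{LLC,LLJ,LL}; the recent paper \cite{LL} includes an application to Cohen-Grossberg networks. Another approach uses Lyapunov functionals, as in \cite{Lin} for periodic networks. In its $L^1$ form it requires $\tau'\le\mu<1$ for each delay $\tau$ and loses a factor $1-\mu$ (see \cite{B}). For \eqref{sys}, these methods give sufficient conditions, and they do not determine how much dominance the amplification functions really require.

In this paper we determine it. Like \eqref{old}, our conditions involve only the functions $a_i$, the bounds $\beta_i$, and a Lipschitz majorant of the $f_i$. For bounded data they hold \emph{if and only if} every system with those data is globally exponentially stable, so no criterion based on the same data can be weaker. Theorem \ref{thN} treats majorants given by norms, which is the setting of \cite{EOS,O}. Theorem \ref{thK} treats prescribed discrete and distributed delays, with no differentiability assumption on the delays. Necessity refers to the whole class of systems, in which the inputs are arbitrary continuous functions. A particular member may be stable when the condition fails.

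The gain can already be seen in the equation
\begin{equation}\label{scalar}
x'(t)=a(x(t))\big[-\beta x(t)+Lg(x(t-\tau(t)))+I(t)\big],
\end{equation}
where $g$ is $1$-Lipschitz, $\beta,L>0$, and $\tau$ is bounded with $\tau'\le\mu$, $0<\mu<1$. Let $\un a=\inf a<\sup a=\ov a$. The two approaches above require $L/\beta<\un a/\ov a$ and $L/\beta<1-\mu$, respectively. We show that
\[
L/\beta<\big(1-\mu+\mu\,\un a/\ov a\big)\,\e^{-\un a\beta(\sup\tau-\inf\tau)}
\]
is sufficient, and that for $L/\beta>1-\mu+\mu\un a/\ov a$ stability fails for $g(u)=u$, some arbitrarily small periodic delay, and some periodic input. We also improve the constant $\un a/\ov a$ by an amount that does not depend on the size of the delay.

Section 2 fixes the notation and the hypotheses. Section 3 contains the two exact criteria, and Section 4 deals with periodic systems. The explicit tests are proved in Section 5 and illustrated in Section 6.

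\section{Preliminaries and model description}

We use the maximum norm $|\cdot|$ and the componentwise order on $\R^n$, and we write $\one=(1,\dots,1)$ and $[x]=(|x_1|,\dots,|x_n|)$. Fix $\epsilon>0$. The phase space $UC^n_\epsilon$ consists of the functions $\phi:(-\infty,0]\to\R^n$ for which $\e^{\epsilon s}\phi(s)$ is bounded and uniformly continuous, with $\|\phi\|_\epsilon=\sup_{s\le0}\e^{\epsilon s}|\phi(s)|$. Initial conditions are taken in the subspace $BC$ of bounded continuous functions, whose supremum norm is denoted by $\|\cdot\|$. As usual, $x_t(s)=x(t+s)$.

The following hypotheses are in force throughout, for $i=1,\dots,n$.
\begin{description}
\item[(A1)] The functions $a_i,\partial_ta_i:[0,\infty)\times\R\to\R$ and $\beta_i:[0,\infty)\to\R$ are continuous, $\un a_i:=\inf a_i>0$, $\ov a_i:=\sup a_i<\infty$, and $\partial_ta_i$ is bounded below on $[0,T]\times\R$ for each $T$.
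\item[(A2)] The majorant $\cP_i(t,\phi)\in[0,\infty)$ is defined and jointly continuous for $t\ge0$ and $0\le\phi\in UC^n_\epsilon$, and $\cP$ is of one of two types:
\begin{description}
\item[(N)] $\cP_i(t,\phi)=\Lambda_i(t,\|\phi_1\|_\epsilon,\dots,\|\phi_n\|_\epsilon)$, where $\Lambda_i(t,\cdot)$ is non-decreasing, subadditive, and positively homogeneous on $[0,\infty)^n$;
\item[(K)] $\cP_i(t,\phi)=\sum_j\int_{(-\infty,0]}\phi_j(s)K_{ij}(t,ds)$, where the $K_{ij}(t,\cdot)$ are non-negative Borel measures, Borel measurable in $t$.
\end{description}
\end{description}
For both types, $\ell(t):=\max_i\cP_i(t,\e^{-\epsilon\,\cdot}\one)$ is continuous and
\begin{equation}\label{lip}
\cP_i(t,\phi)-\cP_i(t,\tilde\phi)\le\cP_i\big(t,(\phi-\tilde\phi)^+\big)\le\ell(t)\|(\phi-\tilde\phi)^+\|_\epsilon .
\end{equation}
Where stated, we also assume
\begin{description}
\item[(B)] The functions $\partial_ta_i$ and $\beta_i$ are bounded, and $\ov\ell:=\sup\ell<\infty$.
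\end{description}

The class $\cC=\cC(a,\beta,\cP)$ is the set of all systems \eqref{sys} in which $b_i$ and $f_i$ are continuous and
\[
\frac{b_i(t,u)-b_i(t,v)}{u-v}\ge\beta_i(t),\qquad |f_i(t,\phi)-f_i(t,\tilde\phi)|\le\cP_i\big(t,[\phi-\tilde\phi]\big)
\]
for all $t\ge0$, $u\ne v$, and $\phi,\tilde\phi\in UC^n_\epsilon$. We put
\[
c_i(t,u)=\beta_i(t)a_i(t,u)+\frac{\partial_ta_i(t,u)}{a_i(t,u)},\qquad d_i(t)=\inf_{u\in\R}c_i(t,u),\qquad\hat a_i(t)=\sup_{u\in\R}a_i(t,u).
\]
The functions $d_i$ and $\hat a_i$ are Borel and locally bounded.

As in \cite{EOS}, we measure the distance between two solutions $x,y$ by integrating $1/a_i$:
\begin{equation}\label{defw}
z_i(t)=\int_{y_i(t)}^{x_i(t)}\frac{du}{a_i(t,u)},\qquad w=[z],\qquad p=[x-y].
\end{equation}
Let $\langle a_i\rangle(t)$ and $\langle c_i\rangle(t)$ be the means of $a_i(t,\cdot)$ and $c_i(t,\cdot)$, with respect to $du/a_i(t,u)$, over the segment joining $y_i(t)$ and $x_i(t)$. If the segment is a point, they are the values at that point.

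\begin{lemma}\label{diff}
If $x,y$ solve a system of $\cC$ for $t\ge t_0$, then $w$ is locally Lipschitz, $p_i=\langle a_i\rangle w_i$, and
\begin{equation}\label{ineq}
w_i'\le-\langle c_i\rangle w_i+\cP_i(t,p_t)\qquad\text{for a.e. }t\ge t_0.
\end{equation}
\end{lemma}
\begin{proof}
By definition, $\langle a_i\rangle z_i=x_i-y_i$ and $\langle c_i\rangle z_i=\beta_i(x_i-y_i)+\int_{y_i}^{x_i}a_i^{-2}\partial_ta_i\,du$. Differentiating \eqref{defw} gives
\begin{equation}\label{zeq}
z_i'=-\langle c_i\rangle z_i-\big\{b_i(t,x_i)-b_i(t,y_i)-\beta_i(x_i-y_i)\big\}+f_i(t,x_t)-f_i(t,y_t).
\end{equation}
The term in braces is zero or has the sign of $z_i$, and $w_i'=\operatorname{sign}(z_i)z_i'$ a.e.
\end{proof}

The right-hand side of \eqref{sys} is continuous and bounded on bounded sets. Hence solutions with $x_{t_0}=\phi\in BC$ exist locally and can be continued while they stay bounded \cite{HK}. They are unique by \eqref{ineq} and Gronwall's inequality. The same computation with $y\equiv0$ only adds $|b_i(t,0)|+|f_i(t,0)|$ to \eqref{ineq}, so they exist for all $t\ge t_0$. We denote them by $x(t,t_0,\phi)$.

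\begin{definition}
System \eqref{sys} is \emph{globally exponentially stable} if, for some $C\ge1$ and $\delta>0$,
\begin{equation}\label{ges}
|x(t,t_0,\phi)-x(t,t_0,\tilde\phi)|\le C\e^{-\delta(t-t_0)}\|\phi-\tilde\phi\|,\qquad t\ge t_0\ge0,\ \phi,\tilde\phi\in BC.
\end{equation}
The class $\cC$ is \emph{absolutely stable} if each of its systems is globally exponentially stable, with constants that may depend on the system.
\end{definition}

We will need two standard facts.

\begin{lemma}\label{comp}
Let $u:[t_0,\infty)\to\R^n$ be locally Lipschitz with $u(t_0)\le0$, and put $u^*(t)=\max_{t_0\le s\le t}|u^+(s)|$. If $k\ge0$ is locally bounded and $u_i'\le ku^*$ a.e.\ on $\{u_i>0\}$ for each $i$, then $u\le0$.
\end{lemma}
\begin{proof}
We have $u^*(t)\le\int_{t_0}^tku^*$, and Gronwall's inequality applies.
\end{proof}

\begin{lemma}\label{sel}
Let $\lambda$ be a finite Borel measure on a compact interval $J$. Let $F(t,u)$ be Borel in $t\in J$ and continuous in $u\in\R$, with $\sup_u|F(\cdot,u)|\in L^1(\lambda)$. Then
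\[
\sup_{\xi\in C(J)}\int_JF(t,\xi(t))\,d\lambda=\int_J\sup_uF(t,u)\,d\lambda.
\]
\end{lemma}
\begin{proof}
Enumerate the rationals as $u_1,u_2,\dots$. Then $\max_{m\le r}F(t,u_m)$ increases to $\sup_uF(t,u)$. This maximum is attained along a Borel function of $t$ with finitely many values, which is a $\lambda$-a.e.\ limit of continuous functions. Now use dominated convergence twice.
\end{proof}

\section{Global exponential stability}

The necessity of our conditions rests on the fact that an input can drive a solution along any smooth curve. For $t_0\ge0$ and a continuous curve $\xi$ in $\R^n$, consider
\begin{equation}\label{var}
w_i'=-c_i(t,\xi_i(t))w_i+\cP_i(t,p_t),\qquad p_i(t)=a_i(t,\xi_i(t))w_i(t),\qquad t\ge t_0.
\end{equation}
Successive approximations in the variation of constants formula give a unique solution with $p_{t_0}=\one$. It is positive, and we write it as $p^\xi(t,t_0)$. It depends only on $\xi|_{[t_0,t]}$. By Gronwall's inequality, it depends continuously on the coefficients $a_i(t,\xi_i(t))$ and $c_i(t,\xi_i(t))$, for locally uniform convergence. By \eqref{lip} and Lemma \ref{comp}, a non-negative subsolution of \eqref{var} with $p_{t_0}\le N\one$ satisfies $p(t)\le Np^\xi(t,t_0)$ for $t\ge t_0$.

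Let now $\xi:\R\to\R^n$ be continuous, bounded on $(-\infty,0]$, and $C^1$ on $[0,\infty)$. We denote by $\Sigma_\xi$ the system \eqref{sys} with
\[
b_i(t,u)=\beta_i(t)u,\qquad f_i(t,\phi)=\cP_i\big(t,[\phi-\xi_t]\big)+\beta_i(t)\xi_i(t)+\frac{\xi_i'(t)}{a_i(t,\xi_i(t))}.
\]
For type (K) we write $\phi-\xi_t$ instead of $[\phi-\xi_t]$, so that $f_i(t,\cdot)$ is affine. In both cases $\Sigma_\xi$ belongs to $\cC$ and has $\xi$ as a solution.

\begin{lemma}\label{lin}
(i) If $\Sigma_\xi$ satisfies \eqref{ges}, then $|p^\xi(t,t_0)|\le C\e^{-\delta(t-t_0)}$ for $t\ge t_0\ge0$.

(ii) If $\cC$ is absolutely stable, then there are $C_0,\delta_0>0$ such that
\begin{equation}\label{unif}
|p^\xi(t,t_0)|\le C_0\e^{-\delta_0(t-t_0)}\qquad\text{for all }t\ge t_0\ge0\text{ and all continuous }\xi.
\end{equation}
\end{lemma}
\begin{proof}
(i) For $\gamma>0$ take $y=\xi$ and $x=x(\cdot,t_0,\xi_{t_0}+\gamma\one)$. The braces in \eqref{zeq} vanish. For type (N), the last difference in \eqref{zeq} is non-negative, so $z>0$ and $[x-\xi]=x-\xi$. Thus, for both types, the pair $z/\gamma$, $(x-\xi)/\gamma$ solves \eqref{var} with coefficients $\langle a_i\rangle,\langle c_i\rangle$ and initial function $\one$. By \eqref{ges}, $|x(t)-\xi(t)|/\gamma\le C\e^{-\delta(t-t_0)}$. In particular, as $\gamma\to0$ the coefficients converge locally uniformly to those of \eqref{var}, and the estimate passes to the limit.

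(ii) We claim that there is $k\in\mathbb N$ such that $|p^\xi(t,t_0)|\le k\e^{-(t-t_0)/k}$ for all $t\ge t_0\ge k$ and all continuous $\xi$. Otherwise we can choose inductively $k_m\le s_m<t_m<k_{m+1}-1$ and curves $\xi^m$ on $[s_m,t_m]$ with
\[
|p^{\xi^m}(t_m,s_m)|>k_m\e^{-(t_m-s_m)/k_m}.
\]
By continuous dependence, the $\xi^m$ may be taken polynomial. Join them into a single $C^1$ curve $\xi$ on $[0,\infty)$, extended as a constant to the left. Since $k_m\to\infty$, part (i) shows that $\Sigma_\xi$ is not globally exponentially stable. This contradiction proves the claim.

If $t_0<k$, Gronwall's inequality gives $p^\xi(t,t_0)\le N\one$ for $t\le k$, with $N$ independent of $\xi$ and $t_0$. Hence $p^\xi(t,t_0)\le Np^\xi(t,k)$ for $t\ge k$, and \eqref{unif} follows.
\end{proof}

We call a function $[0,\infty)\to\R^n$ a \emph{weight} if its components lie between two positive constants. For majorants of type (N), consider the hypothesis
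\begin{description}
\item[(CN)] There are $\delta\in(0,\epsilon]$ and a locally Lipschitz weight $v$ such that, for all $i$ and a.e.\ $t\ge0$,
\[
v_i'(t)+\big(d_i(t)-\delta\big)v_i(t)\ge\Lambda_i(t,m(t)),\qquad m_j(t):=\sup_{0\le s\le t}\e^{-(\epsilon-\delta)(t-s)}\hat a_j(s)v_j(s).
\]
\end{description}

\begin{theorem}\label{thN}
Assume (A1) and (A2), with $\cP$ of type (N). If (CN) holds, then all systems of $\cC$ satisfy \eqref{ges} with that $\delta$ and a common $C$. Conversely, if (B) holds and $\cC$ is absolutely stable, then (CN) holds.
\end{theorem}
\begin{proof}
For a non-negative function $u$, write $(\cS_{t_0}u)_j(t)=\sup_{t_0\le s\le t}\e^{-\epsilon(t-s)}\hat a_j(s)u_j(s)$. The inequality in (CN) says that $u=\e^{-\delta t}v$ satisfies
\begin{equation}\label{super}
u_i'+d_iu_i\ge\Lambda_i(t,\cS_0u)\qquad\text{a.e. on }[0,\infty).
\end{equation}

\emph{Sufficiency.} Let $w,p$ be given by \eqref{defw} for two solutions starting at $t_0$. Put $N=\|p_{t_0}\|_\epsilon$ and
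\[
V(t)=\frac{N\e^{-\delta(t-t_0)}}{\min_j(\un a_j\inf v_j)}\,v(t).
\]
Then $w(t_0)\le V(t_0)$ and $\hat a_j(t_0)V_j(t_0)\ge N$. Consequently
\[
\|(p_j)_t\|_\epsilon\le\max\big\{N\e^{-\epsilon(t-t_0)},(\cS_{t_0}w)_j(t)\big\}\le\big(\cS_{t_0}\max\{w,V\}\big)_j(t).
\]
From \eqref{ineq} and \eqref{super} we get
\[
(w_i-V_i)'\le-d_i(w_i-V_i)+\Lambda_i\big(t,\cS_{t_0}\max\{w,V\}\big)-\Lambda_i(t,\cS_{t_0}V).
\]
The last difference is at most $\ell(t)(\max_j\ov a_j)(w-V)^*(t)$. Lemma \ref{comp} gives $w\le V$, so $p_i\le\ov a_iV_i$, which implies \eqref{ges}.

\emph{Necessity.} By (B), each $c_i$ is bounded and each $\hat a_i$ is Lipschitz. For an integer $k\ge0$, let $u^k$ be the unique solution, obtained by successive approximations, of
\begin{equation}\label{ext}
u_i'=-d_iu_i+\Lambda_i(t,\cS_ku)\quad\text{a.e. on }[k,\infty),\qquad u_i(k)=1/\hat a_i(k).
\end{equation}
We first show that
\begin{equation}\label{decay}
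\un a_iu^k_i(t)\le C_0\e^{-\delta_0(t-k)},\qquad t\ge k.
\end{equation}
Fix $T>k$ and $r\in\mathbb N$. Lemma \ref{sel} provides a continuous curve $\xi^r$ with
\[
\int_k^T|c_i(t,\xi^r_i(t))-d_i(t)|\,dt<1/r,\qquad i=1,\dots,n.
\]
Change it in small neighbourhoods of the finitely many grid points $s=k,k+\frac1r,k+\frac2r,\dots$ of $[k,T]$, so that $a_i(s,\xi_i^r(s))>\hat a_i(s)-1/r$ at those points. As $c_i$ is bounded, this can be done while keeping the integral inequality.

Let $(w^r,p^r)$ be the corresponding solutions of \eqref{var} with $t_0=k$ and initial function $\one$. The $w^r$ are uniformly bounded and uniformly Lipschitz on $[k,T]$, so a subsequence converges uniformly to some $u$, with $u_i(k)=1/\hat a_i(k)$. Along it,
\[
\|(p^r_j)_t\|_\epsilon=\sup_{k\le s\le t}\e^{-\epsilon(t-s)}a_j(s,\xi_j^r(s))w^r_j(s)\longrightarrow(\cS_ku)_j(t).
\]
Here the upper estimate follows from $a_j\le\hat a_j$, and the lower one from the values at the grid points and the continuity of $\hat a_ju_j$. Passing to the limit in the integrated form of \eqref{var}, we find that $u$ solves \eqref{ext} on $[k,T]$. Thus $u=u^k$, and \eqref{unif} gives \eqref{decay}.

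Next extend $u^k$ to $[0,k)$ by $u_i^k(t)=\e^{A(t-k)}/\hat a_i(t)$, where $A>0$ is so large that $A-\hat a_i'/\hat a_i+d_i\ge\ov a_i\ov\ell$ a.e., for all $i$. Then $\cS_0u^k=\e^{A(t-k)}\one$ on $[0,k]$ and $\cS_0u^k=\cS_ku^k$ on $[k,\infty)$. Hence $u^k$ satisfies \eqref{super}. Take $0<\delta<\min\{\delta_0,\epsilon\}$ and define
\[
v(t)=\sum_{k\ge0}\e^{\delta(t-k)}u^k(t).
\]
By \eqref{decay} and the form of the extension, $v$ is bounded. The term $k=\lceil t\rceil$ shows that $v_i\ge\e^{-A-\delta}/\ov a_i$. On a compact interval the Lipschitz constants of the terms are summable, so $v$ is locally Lipschitz and can be differentiated term by term a.e. Finally, $\cS_0$ and $\Lambda_i(t,\cdot)$ are monotone, subadditive, homogeneous, and continuous. Therefore $\e^{-\delta t}v=\sum_k\e^{-\delta k}u^k$ satisfies \eqref{super}.
\end{proof}

\begin{corollary}[{\cite[Theorem 3.1]{EOS}}]
Under the assumptions stated with \eqref{old}, and with $\partial_ta_i$ continuous, system \eqref{sys} is globally exponentially stable with $\delta=\epsilon$.
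\end{corollary}
\begin{proof}
Take $\Lambda_i(t,m)=\mathcal L_i(t)|m|$, and replace $\beta_i$ by the smaller continuous function $(\epsilon+\ov a_i\mathcal L_i)/\un a_i-D_i$. Then $c_i\ge a_i(\beta_i+D_i)\ge\epsilon+\ov a_i\mathcal L_i$, so (CN) holds with $v_i\equiv1/\ov a_i$ and $\delta=\epsilon$.
\end{proof}

\begin{rem}
The continuity of $\partial_ta_i$ is not listed in \cite{EOS}. We use it to justify the differentiation under the integral sign that is also performed there. The criterion of \cite{O}, as quoted in \cite[Remark 3.4]{EOS}, follows in the same way with $\Lambda_i(t,\cdot)$ linear and $v\equiv\one$.
\end{rem}

A majorant of type (N) discards all information about the delays. We now keep this information and consider type (K), under (B). Let $\delta\in(0,\epsilon)$. For a bounded Borel function $\psi:[0,\infty)\to[0,\infty)^n$, define measures $\nu_j^\psi$ on $[0,\infty)$ by
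\begin{equation}\label{nu}
\int\chi\,d\nu_j^\psi=\sum_{i=1}^n\int_0^\infty\psi_i(t)\int_{[-t,0]}\chi(t+s)\,\e^{-\delta s}K_{ij}(t,ds)\,dt
\end{equation}
for Borel $\chi\ge0$. They are locally finite, since $\int_{s\le-r}\e^{-\delta s}K_{ij}(t,ds)\le\ov\ell\e^{-(\epsilon-\delta)r}$ for $r\ge0$. Write $\nu_j^\psi=g_j^\psi\,dt+\sigma_j^\psi$ with $\sigma_j^\psi$ singular, and define the signed measure
\[
H_j^\psi=\sup_{u\in\R}\Big\{a_j(t,u)g_j^\psi(t)-\big(c_j(t,u)-\delta\big)\psi_j(t)\Big\}\,dt+\hat a_j(t)\,\sigma_j^\psi .
\]
A singular part appears, for instance, when $t-\tau(t)$ is constant on an interval for some discrete delay $\tau$. Our second hypothesis is
\begin{description}
\item[(CK)] There are $\delta\in(0,\epsilon)$ and a right-continuous weight $\psi$, locally of bounded variation, such that $d\psi_j+H_j^\psi\le0$ as measures on $(0,\infty)$, for all $j$.
\end{description}

\begin{theorem}\label{thK}
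Assume (A1), (A2), and (B), with $\cP$ of type (K). Then $\cC$ is absolutely stable if and only if (CK) holds. In that case all systems of $\cC$ satisfy \eqref{ges} with the $\delta$ of (CK) and a common $C$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} With $w,p$ as in \eqref{defw}, put $W=\e^{\delta(t-t_0)}w$ and $P=\e^{\delta(t-t_0)}p$. By Lemma \ref{diff},
\[
W_i'\le-(\langle c_i\rangle-\delta)W_i+\sum_j\int P_j(t+s)\e^{-\delta s}K_{ij}(t,ds).
\]
Multiply by $\psi_i$, sum over $i$, and integrate by parts on $(t_0,T]$. Split the inner integral according to whether $t+s>t_0$ or $t+s\le t_0$, and use \eqref{nu} and $P_j=\langle a_j\rangle W_j$ in the first part. This yields
\begin{equation}\label{dual}
\Big[\psi\cdot W\Big]_{t_0}^T\le E+\sum_j\int_{(t_0,T]}W_j\,\Big(d\psi_j+\langle a_j\rangle\,d\nu_j^\psi-(\langle c_j\rangle-\delta)\psi_j\,dt\Big),
\end{equation}
where
\[
0\le E=\sum_{i,j}\int_{t_0}^T\psi_i(t)\e^{\delta(t-t_0)}\int_{s\le t_0-t}p_j(t+s)K_{ij}(t,ds)\,dt\le\frac{n\ov\ell\sup|\psi|}{\epsilon-\delta}\|p_{t_0}\|_\epsilon .
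\]
The last bound uses $p_j(t+s)\le\|p_{t_0}\|_\epsilon\e^{-\epsilon(t+s-t_0)}$. At each time, $\langle a_j\rangle$ and $\langle c_j\rangle$ are means with respect to the same probability measure. Hence the measure in parentheses in \eqref{dual} is at most $d\psi_j+H_j^\psi\le0$. Since $\psi$ is a weight, we obtain $|W(T)|\le C\|p_{t_0}\|_\epsilon$, and \eqref{ges} follows.

\emph{Necessity.} Take $C_0,\delta_0$ from Lemma \ref{lin}, and fix $0<\delta<\min\{\delta_0,\epsilon\}$. We solve $d\psi_j+H_j^\psi=-dt$ backwards from a time $T$, bound the solution independently of $T$, and let $T\to\infty$.

Fix $A>0$ with $|c_j-\delta|\le A$ for all $j$. The measure $H_j^\psi+A\psi_j\,dt$ is non-negative and non-decreasing in $\psi$. Since the Lebesgue decomposition is linear, the total variation measure of a difference satisfies
\begin{equation}\label{Hlip}
|H_j^\psi-H_j^{\tilde\psi}|\le\ov a_j\,\nu_j^{[\psi-\tilde\psi]}+A|\psi_j-\tilde\psi_j|\,dt.
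\end{equation}
On the non-negative bounded Borel functions that vanish on $[T,\infty)$, define
\[
(\Gamma_T\psi)_j(t)=\int_{(t,T]}\e^{-A(r-t)}\Big(H_j^\psi(dr)+(A\psi_j(r)+1)\,dr\Big)\quad\text{for }t<T,
\]
and $\Gamma_T\psi=0$ on $[T,\infty)$. Because $s\le0$ in \eqref{nu}, such functions satisfy $\nu_j^\psi((t,T])\le n\ov\ell\int_t^T|\psi|$. By \eqref{Hlip}, there is a constant $C_1$ with
\[
|\Gamma_T\psi(t)-\Gamma_T\tilde\psi(t)|\le C_1\int_t^T|\psi-\tilde\psi|.
\]
Therefore the iterates $\Gamma_T^m0$ converge uniformly to a fixed point $\psi^T$. By induction, each iterate is non-decreasing in $T$, and so is $\psi^T$. The fixed point is right-continuous and of bounded variation, and
\begin{equation}\label{bell}
d\psi_j^T+H_j^{\psi^T}=-dt\ \text{ on }(0,T],\qquad\psi_j^T(t)\ge\frac{1-\e^{-A(T-t)}}{A}\ \text{ on }[0,T].
\end{equation}

To bound $\psi^T$, let $t_0<T$ and let $\xi$ be continuous. Let $w$ be the solution of \eqref{var} with $p_{t_0}=\one$, and put $W=\e^{\delta(t-t_0)}w$. Repeat the computation leading to \eqref{dual} with $\psi=\psi^T$ and with the coefficients evaluated along $\xi$. It is now an equality, because \eqref{var} is an equation and $\psi^T$ vanishes on $[T,\infty)$. From $E\ge0$ and \eqref{bell} we obtain
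\[
\psi^T(t_0)\cdot W(t_0)\le\sum_j\int_{t_0}^TW_j\,dt+\sum_j\int_{(t_0,T]}W_j\,dR_j,
\]
where
\[
R_j=H_j^{\psi^T}-a_j(t,\xi_j(t))\,\nu_j^{\psi^T}+\big(c_j(t,\xi_j(t))-\delta\big)\psi_j^T\,dt\ge0.
\]
The measure $R_j$ involves only the component $\xi_j$. Apply Lemma \ref{sel} with $\lambda=dt+\sigma_j^{\psi^T}$, taking $F=a_j$ on a Lebesgue-null Borel set that carries $\sigma_j^{\psi^T}$, and $F=a_jg_j^{\psi^T}-(c_j-\delta)\psi_j^T$ elsewhere. It shows that all the numbers $R_j((t_0,T])$ can be made arbitrarily small by the choice of $\xi$. For every $\xi$ we have $W_j(t_0)\ge1/\ov a_j$, and $\un a_jW_j(t)\le C_0\e^{-(\delta_0-\delta)(t-t_0)}$ by \eqref{unif}. Consequently
\[
\sum_j\frac{\psi_j^T(t_0)}{\ov a_j}\le\frac{C_0}{\delta_0-\delta}\sum_j\frac1{\un a_j}.
\]

As $T\to\infty$, $\psi^T$ thus increases to a bounded function $\psi$ with $\psi_j\ge1/A$. By \eqref{Hlip} and dominated convergence, \eqref{bell} gives
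\[
\psi_j(s)-\psi_j(t)=H_j^\psi((s,t])+t-s,\qquad0\le s<t.
\]
Hence $\psi$ is right-continuous and locally of bounded variation, and (CK) holds.
\end{proof}

\begin{rem}
Hypothesis (CK) is a Bellman inequality in which the state $u$ acts as a control. A linear functional suffices because $\xi_j$ affects only the $j$th column of \eqref{var}. This mechanism is known for positive systems without delay \cite{KMS,LR}, as are converse theorems with sum-type and max-type functions for monotone ordinary differential equations \cite{KBC}. The inequality in (CN) is akin to the characteristic inequalities of \cite{GH,F}. The point of Theorem \ref{thN} is that, with the coefficients $d_i$ and $\hat a_i$, passing from the nonlinear class to such an inequality loses nothing.
\end{rem}

\section{Existence of periodic solution}

We call \eqref{sys} $\omega$-periodic if $a_i$, $b_i$, and $f_i(\cdot,\phi)$, for $\phi\in BC$, are $\omega$-periodic in $t$. A periodic solution is then obtained from stability by the classical argument of comparing a solution with its translates (cf.\ \cite{LC}).

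\begin{theorem}\label{thP}
Assume (A1), (A2), and either (CN), or (B) and (CK). Then each $\omega$-periodic system of $\cC$ has exactly one $\omega$-periodic solution, and it attracts exponentially all solutions with initial condition in $BC$.
\end{theorem}
\begin{proof}
By Theorem \ref{thN} or \ref{thK}, estimate \eqref{ges} holds. Let $x=x(\cdot,0,0)$. By periodicity, $x(\cdot+\omega)=x(\cdot,0,x_\omega)$, so $|x(t+\omega)-x(t)|\le C\|x_\omega\|\e^{-\delta t}$ for $t\ge0$. Hence $x$ is bounded, and $x(\cdot+k\omega)$ converges to an $\omega$-periodic function $x^*$, uniformly on each half-line $[-r,\infty)$. These two facts give $\|x_{t+k\omega}-x^*_t\|_\epsilon\to0$ uniformly for $t\ge0$. Passing to the limit in the integrated form of \eqref{sys} shows that $x^*$ is a solution. Attraction and uniqueness follow from \eqref{ges}.
\end{proof}

\begin{corollary}\label{green}
Assume (A1) and (A2), with $\cP$ of type (N) and $a_i,\beta_i,\Lambda_i$ $\omega$-periodic in $t$, extended periodically to $\R$. Suppose that there is a vector $q$ with positive entries such that, for all $i$,
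\[
\int_0^\omega d_i>0\qquad\text{and}\qquad\sup_t\ \hat a_i(t)\int_{-\infty}^t\e^{-\int_s^td_i}\Lambda_i(s,q)\,ds<q_i.
\]
Then (CN) holds, and so does the conclusion of Theorem \ref{thP}.
\end{corollary}
\begin{proof}
For small $\delta>0$, the formula $v_i(t)=\int_{-\infty}^t\e^{-\int_s^t(d_i-\delta)}(\Lambda_i(s,q)+\delta)\,ds$ defines a periodic Lipschitz weight. As $\delta\to0$, it converges uniformly to the integral in the statement. For small $\delta$ we therefore have $m(t)\le q$, and $v_i'+(d_i-\delta)v_i\ge\Lambda_i(t,q)\ge\Lambda_i(t,m(t))$.
\end{proof}

\begin{rem}
Theorem \ref{thP} gives the conclusion of \cite[Theorem 4.3]{EOS} without the upper bound on the slopes of $b_i$ and without the extra condition $\beta_i>\mathcal L_i$ assumed there. For other equations, integral conditions like that of Corollary \ref{green} appear in \cite{TZ,LLJ,LL}.
\end{rem}

\section{Applications to Cohen-Grossberg neural network models}

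In this section $a_i=a_i(u)$ does not depend on $t$, the $\beta_i$ are positive constants, and
\begin{equation}\label{maj}
\cP_i(t,\phi)=\sum_{j=1}^n\bigg(\sum_{k}L_{ijk}\,\phi_j(-\tau_{ijk}(t))+\int_{(-\infty,0]}\phi_j\,d\eta_{ij}\bigg).
\end{equation}
Here $k$ runs over a finite set, $L_{ijk}\ge0$, and the $\eta_{ij}$ are non-negative measures with $\int\e^{-\epsilon s}d\eta_{ij}<\infty$. Undelayed terms and constant delays can be included in $\eta_{ij}$. For given $\mu\in[0,1)$ and $\Delta\ge0$, we assume
\begin{description}
\item[(T)] Each $\tau=\tau_{ijk}$ is continuous and non-negative, $\sup\tau-\inf\tau\le\Delta$, and $\tau(t)-\tau(s)\le\mu(t-s)$ for $0\le s\le t$.
\end{description}
Then $\cP$ is of type (K) and (B) holds. The high-order model \cite[(5.1)]{EOS}, with bounded coefficients and the Lipschitz and moment conditions imposed there, has a majorant of the form \eqref{maj}. Put
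\[
L=\Big[\sum_kL_{ijk}\Big],\qquad M=\big[\eta_{ij}((-\infty,0])\big],\qquad\kappa_j=\frac{\ov a_j}{\un a_j},\qquad\theta_j=1-\mu+\frac{\mu}{\kappa_j},
\]
and $B=\diag(\beta_j)$, $\Theta=\diag(\theta_j)$. In this notation, the test of \cite[Corollary 5.5]{EOS} asks that
\begin{equation}\label{oldM}
\diag(\beta_j/\kappa_j)-L-M\quad\text{be a non-singular M-matrix.}
\end{equation}
Recall that a matrix $Z$ with non-positive off-diagonal entries is a non-singular M-matrix if and only if $Z^Tq$ has positive entries for some $q$ with positive entries, and that in this case $Z^{-1}\ge0$ \cite{BP}. We also write $L^\delta_{ijk}=L_{ijk}\e^{\delta\sup\tau_{ijk}}$ and $M_{ij}^\delta=\int\e^{-\delta s}d\eta_{ij}$. These tend to $L_{ijk}$ and $M_{ij}$ as $\delta\to0$.

\begin{theorem}\label{sharp}
(i) Assume (T) and let $\rho=\Delta\max_j\un a_j\beta_j$. If $B-\e^\rho(L\Theta^{-1}+M)$ is a non-singular M-matrix, then $\cC$ is absolutely stable.

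(ii) Let $0<\mu<1$, and suppose that $B^{-1}(L\Theta^{-1}+M)$ has spectral radius greater than $1$. For each $\Delta>0$ there is a periodic $C^1$ delay $\tau$, with $0\le\tau\le\Delta$ and $\tau'\le\mu$, such that the class with all $\tau_{ijk}=\tau$ contains a periodic system that is not globally exponentially stable. In this system $b_i$ is linear and $f_i(t,\cdot)$ is affine.
\end{theorem}
\begin{proof}
(i) We construct a weight for (CK). Choose $q$ with positive entries and $\delta\in(0,\epsilon)$ such that
\begin{equation}\label{col}
\sum_{i,k}\lambda_{ijk}+\e^\rho\sum_i\frac{q_i}{q_j}M_{ij}^\delta\le\beta_j-\frac{\delta}{\un a_j},\qquad\text{where }\lambda_{ijk}=\frac{\e^\rho q_iL_{ijk}^\delta}{q_j\theta_j}.
\end{equation}
By (T), the map $t\mapsto t-\tau_{ijk}(t)$ has a Lipschitz inverse $y_{ijk}$ whose domain contains $[0,\infty)$. It satisfies $0\le y_{ijk}'\le1/(1-\mu)$ a.e.\ and $y_{ijk}(t)-t=\tau_{ijk}(y_{ijk}(t))$. Define
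\[
\psi_j(t)=q_j\exp\Big(\un a_j\sum_{i,k}\lambda_{ijk}\big(\sup\tau_{ijk}+t-y_{ijk}(t)\big)\Big).
\]
Since $\sum_{i,k}\lambda_{ijk}\le\beta_j$, we have $q_j\le\psi_j\le\e^\rho q_j$. A change of variables in \eqref{nu} shows that $\sigma_j^\psi=0$ and, with \eqref{col},
\[
g_j^\psi\le\e^\rho\sum_iq_i\Big(\sum_kL_{ijk}^\delta y_{ijk}'+M_{ij}^\delta\Big)\le\psi_j\Big(\beta_j-\frac\delta{\un a_j}+\sum_{i,k}\lambda_{ijk}(\theta_jy_{ijk}'-1)\Big).
\]
The constant $\theta_j$ is chosen so that
\[
\alpha(\theta_jY-1)\le\un a_j(Y-1)\qquad\text{for }\un a_j\le\alpha\le\ov a_j,\quad0\le Y\le\frac1{1-\mu}.
\]
Indeed, both sides are affine in $Y$, and at the two endpoints the inequality follows from $\alpha\ge\un a_j$ and $\alpha\le\ov a_j$, respectively. As $c_j=\beta_ja_j$, we conclude that, for a.e.\ $t$ and all $u$,
\[
a_j(u)\big(g_j^\psi-\beta_j\psi_j\big)+\delta\psi_j\le\un a_j\psi_j\sum_{i,k}\lambda_{ijk}(y_{ijk}'-1)=-\psi_j'.
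\]
This is (CK), and Theorem \ref{thK} applies.

(ii) The idea is to make the delay read slowly the part of the past where the amplification is large. By the Perron-Frobenius theorem, there are $r>1$ and a non-zero $z\ge0$ with $(L\Theta^{-1}+M)z=rBz$. Let $J=\{i:z_i>0\}$.

Choose a continuous $1$-periodic function $Y$ with mean $1$ and $0<Y\le1/(1-\mu)$. We take it close in $L^1(0,1)$ to the step function equal to $1/(1-\mu)$ on $[0,1-\mu]$ and to $0$ elsewhere; convolution with a Poisson kernel provides such a $Y$. Choose also $1$-periodic $C^1$ functions $\zeta_j$ such that $\alpha_j=a_j\circ\zeta_j$ is close in $L^1(0,1)$ to the function equal to $\ov a_j$ on $[0,1-\mu]$ and to $\un a_j$ elsewhere. Then $\int_0^1\alpha_jY$ is close to $\ov a_j$, and $\int_0^1\alpha_j$ is close to $\theta_j\ov a_j$. We fix the approximations so that
\[
\gamma_i:=-\beta_iz_i+\sum_j\bigg(L_{ij}\frac{\int_0^1\alpha_jY}{\int_0^1\alpha_j}+M_{ij}\bigg)z_j>0,\qquad i\in J.
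\]
Let $h$ be the inverse of $t\mapsto1+\int_0^tY$. For $0<\omega\le\Delta/2$ put $\tau(t)=t-\omega h(t/\omega)$ and $\xi(t)=\zeta(t/\omega)$. Both are $\omega$-periodic and $C^1$, with $0\le\tau\le2\omega$ and $\tau'\le\mu$. Thus $\Sigma_\xi$ is $\omega$-periodic.

For a bounded continuous $w:\R\to\R^n$, let $\mathcal Fw$ be the right-hand side of the differential equation in \eqref{var}, with $p_j=a_j(\xi_j)w_j$ on all of $\R$. The linear operator $\mathcal F$ is bounded in the supremum norm, uniformly in $\omega$. Let $q_j=z_j/\int_0^1\alpha_j$. Since $\int_0^1\alpha_j\circ h=\int_0^1\alpha_jY$, the $\omega$-periodic function $(\mathcal Fq)_i$ has mean $\gamma_i$ for $i\in J$. Define
\[
w_i(t)=q_i+\int_0^t\big((\mathcal Fq)_i-\gamma_i\big)\quad(i\in J),\qquad w_i=0\quad(i\notin J).
\]
Then $w=q+O(\omega)$ uniformly. For small $\omega$ and $i\in J$, we get $\inf w_i>0$ and $(\mathcal Fw)_i-w_i'=\gamma_i+O(\omega)>0$. For $i\notin J$, we get $(\mathcal Fw)_i\ge0=w_i'$. So $w$ is a bounded non-negative subsolution of \eqref{var} that does not tend to zero. By comparison, $p^\xi(t,0)$ does not tend to zero. By Lemma \ref{lin}(i), $\Sigma_\xi$ is not globally exponentially stable.
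\end{proof}

\begin{rem}
Apart from the boundary case, Theorem \ref{sharp} identifies the exact threshold as $\Delta\to0$. If $\kappa_j>1$ and $0<\mu<1$, then $\theta_j$ exceeds both $1/\kappa_j$ and $1-\mu$. Letting $\mu\to1$ in (ii) shows that, for $M=0$, the constants in \eqref{oldM} cannot be improved when nothing is assumed about $\tau'$.
\end{rem}

The factor $\e^\rho$ is costly when the delays oscillate widely. The next test does not depend on $\Delta$. It uses $L^r$ norms, as in \cite{ZC}, together with the generalized Kantorovich constant (see \cite{FMPS})
\[
Q(\kappa,r)=\max_{0\le s\le1}\frac{1+(\kappa^r-1)s}{(1+(\kappa-1)s)^r},\qquad\kappa,r\ge1.
\]
In particular, $Q(\kappa,1)=1$ and $Q(\kappa,2)=(1+\kappa)^2/(4\kappa)$. The case $r=1$ below is the classical $L^1$ argument.

\begin{theorem}\label{Lr}
Assume (T). If, for some $r\ge1$,
\[
\diag\big(\beta_iQ(\kappa_i,r)^{-1/r}\big)-(1-\mu)^{-1/r}L-M
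\]
is a non-singular M-matrix, then $\cC$ is absolutely stable.
\end{theorem}
\begin{proof}
Write $Q_i=Q(\kappa_i,r)\ge1$. Let $\chi_i$ be the affine function that agrees with $\alpha^r$ at $\alpha=\un a_i$ and $\alpha=\ov a_i$ (the tangent, if these coincide), and let $\lambda_i>0$ be its slope. By convexity, $\alpha^r\le\chi_i(\alpha)$ on $[\un a_i,\ov a_i]$. Also $\chi_i(F)\le Q_iF^r$ for all $F\ge0$, by the definition of $Q_i$ inside that interval and by convexity outside it. Hence
\begin{equation}\label{kant}
\lambda_i(F-\alpha)\le Q_iF^r-\alpha^r,\qquad\un a_i\le\alpha\le\ov a_i,\quad F\ge0.
\end{equation}
For $\delta\in(0,\epsilon)$, let $W,P$ be as in the sufficiency part of Theorem \ref{thK}, and let $N=\|p_{t_0}\|$. Lemma \ref{diff} gives $W_i'\le\beta_i(F_i-P_i)$, where
\[
\beta_iF_i=\delta W_i+\e^{\delta(t-t_0)}\cP_i(t,p_t).
\]
Apply \eqref{kant} with $\alpha=\langle a_i\rangle$ and $F=F_i/W_i$ where $W_i>0$. We obtain $\frac{\lambda_i}{r\beta_i}(W_i^r)'\le Q_iF_i^r-P_i^r$ a.e., and this also holds a.e.\ where $W_i=0$. With $\|\cdot\|_r$ the norm of $L^r(t_0,T)$, it follows that
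\begin{equation}\label{energy}
\frac{\lambda_i}{r\beta_i}W_i(T)^r+\|P_i\|_r^r\le\frac{\lambda_i}{r\beta_i}\Big(\frac N{\un a_i}\Big)^r+Q_i\|F_i\|_r^r.
\end{equation}
The norm of $P_j$ in $L^r(-\infty,t_0)$ is at most $(r\delta)^{-1/r}N$. Minkowski's inequality and the substitutions $s=t-\tau_{ijk}(t)$ therefore give
\[
\beta_i\|F_i\|_r\le\frac\delta{\un a_i}\|P_i\|_r+\sum_j\Big((1-\mu)^{-1/r}\sum_kL_{ijk}^\delta+M_{ij}^\delta\Big)\big(\|P_j\|_r+(r\delta)^{-1/r}N\big).
\]
Take $r$th roots in \eqref{energy} and substitute this bound. The result is $Z_\delta(\|P_j\|_r)_j\le C_\delta N\one$, where $Z_\delta$ has non-positive off-diagonal entries and tends to the matrix of the statement as $\delta\to0$. Fix $\delta$ so small that $Z_\delta^{-1}\ge0$. Then $\|P_i\|_r$ and $\|F_i\|_r$ are bounded by a multiple of $N$ that is independent of $t_0$ and $T$. By \eqref{energy}, so is $W_i(T)$, and \eqref{ges} follows.
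\end{proof}

\begin{corollary}
Assume (T) and $\kappa_j>1$ for all $j$. There is $\gamma>1$, depending only on $\mu$ and the $\kappa_j$, such that $\cC$ is absolutely stable whenever $\gamma\diag(\beta_j/\kappa_j)-L-M$ is a non-singular M-matrix.
\end{corollary}
\begin{proof}
Bernoulli's inequality gives $Q(\kappa,r)\le1+\kappa^r/(r(\kappa-1))$ for $\kappa>1$. Hence, for $r$ large, $\gamma:=\min_j\kappa_j\big((1-\mu)/Q(\kappa_j,r)\big)^{1/r}>1$. The matrix in Theorem \ref{Lr}, multiplied by $(1-\mu)^{1/r}$, is entrywise at least $\gamma\diag(\beta_j/\kappa_j)-L-M$, so it is a non-singular M-matrix.
\end{proof}

By Theorems \ref{thK} and \ref{thP}, each of these tests also yields a unique periodic solution for every periodic system of the class.

\section{Numerical examples}

In the three examples, $n=1$ and $\beta=1$.

\begin{example}
Let $a(u)=(3+\sin u)/2$ and $\cP(t,\phi)=\frac25(1+\sin10t)\|\phi\|_\epsilon$. Condition \eqref{old} fails for every $\epsilon$, since its left-hand side takes the value $-3/5$. Here $d=1$ and $\hat a=2$. For $q=1$, the supremum in Corollary \ref{green} equals $\frac45(1+1/\sqrt{101})<1$. Thus the class is absolutely stable for every $\epsilon>0$.
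\end{example}

\begin{example}
Consider \eqref{scalar} with $a(u)=3+2\sin u$ and a bounded delay with $\tau'\le4/5$. Then $\kappa=5$ and $\theta=9/25$. Both \eqref{oldM} and the $L^1$ test require $L<1/5$. Theorem \ref{Lr} with $r=2$ gives global exponential stability for $L<1/3$, for every such delay and every continuous input. For $\tau(t)=1+\frac1{50}\sin40t$, Theorem \ref{sharp}(i) allows $L<0.36\,\e^{-0.04}$, and in particular $L=0.345$. By Theorem \ref{sharp}(ii), no bound valid for all these delays can exceed $0.36$.
\end{example}

\begin{example}
For a given delay, Theorem \ref{thK} can improve on \eqref{oldM} by an arbitrarily large factor. Consider \eqref{scalar} with $L=3/4$, $\un a=1$, and any $\ov a=\kappa\ge1$. Put $\Delta=1/(10\kappa)$. Let $\tau$ be the $1$-periodic function that increases linearly from $1$ to $1+\Delta$ on $[0,\Delta]$ and decreases linearly back to $1$ on $[\Delta,1]$. Condition \eqref{oldM} would require $L<1/\kappa$, and tests that need $\tau'\le\mu<1$ do not apply.

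On $[0,\infty)$, the image of Lebesgue measure under $t\mapsto t-\tau(t)$ has density $1-\Delta$ and an atom of mass $\Delta$ at each integer. Take $\epsilon=1$, $\delta=0.01$, and $\psi(t)=1+(t-\lfloor t\rfloor)/10$. Since $1.1\,L\,\e^{2\delta}<0.85$, we have $g^\psi\le0.85$, and $\sigma^\psi$ consists of atoms of mass at most $0.85\Delta$ at the integers. So $H^\psi$ has density at most $-0.15+0.011<-0.1$ and atoms of mass at most $0.085$. The measure $d\psi$ has density $0.1$ and an atom of mass $-0.1$ at each positive integer. Hence (CK) holds, and the equation is globally exponentially stable for every $\kappa$ and every continuous input.
\end{example}

\end{document}
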